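\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\begin{document}
\title{\textbf{When does training put the logic in self-attention? A sharp threshold for a one-layer transformer}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-layer transformer can evaluate a table on the categories of two adjacent tokens in its fully connected part or in its attention scores. We determine which of the two gradient flow selects. We take one Softmax head, one-hot encodings, and $M$ context tokens drawn independently and uniformly from $N$ categories, where $M^c\le N\le M^{1-c}$ and $M$ is large. The loss is the population square loss, with a bias for the current token fitted exactly. Scores and values start near zero, except for the values attached to positions.

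The outcome is all or nothing, and one number decides it: the initial value $u$ attached to the previous position. With equal learning rates its critical size is
\[
\sigma_c=2\sqrt e\,(2\log M)^{1/4}\,e^{-\sqrt{2\log M}} .
\]
If $|u|$ is smaller by a fixed factor, the fully connected part does all the logic. If $|u|$ is larger by a fixed factor, self-attention does all of it. Both statements hold until the loss is polynomially small. Since $\sigma_c\to0$, any fixed $u\ne0$ gives the logic to self-attention in long contexts.

With block diagonal weights and fixed ReLU gates, we prove this for every normalized table with entries at most $\log M$ in size. For such tables whose rows and columns all contain the same values, we also prove it for an unconstrained score matrix trained together with both layers of a very wide ReLU network.
\end{abstract}

\tableofcontents

\section{Introduction}

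When a transformer could evaluate a logical rule either in its self-attention or in its fully connected part, which of the two does training pick? Shin and Matzinger \cite{SM} asked this for rules that depend on the categories of two adjacent tokens. They built both kinds of solution by hand and computed the zeros of the gradient for each kind separately. The competition between the two was left to experiments. Here we work out that competition for gradient flow in long contexts.

A small example shows how different the two solutions are.

\medskip
{\footnotesize
Let every token be singular or plural. We want the output $+1$ if the current token agrees with the previous one, and $-1$ otherwise.

In the familiar solution, self-attention copies the category of the previous token. The current token switches on one of two neurons. One of them reads ``singular minus plural'' from the copy, and the other reads ``plural minus singular''.

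In the other solution no category leaves self-attention. Attach the value $400$ to the previous position and the value $0$ to all others. Give the previous position the attention weight $0.5025$ if the two tokens agree and $0.4975$ if they do not. The weighted average is $201$ or $199$, and subtracting $200$ gives the answer. Nothing is left for the fully connected part to analyze.\par}
\medskip

In general the text is $X_0,X_1,\ldots,X_M$, where $X_0$ is the category of the current token and $X_j$ that of the token $j$ places earlier. The $X_j$ are independent and uniform on $\{1,\ldots,N\}$. The target is
\[
Y=q^{\tt true}(X_1,X_0)
\]
for a given table $q^{\tt true}$. We assume $M^c\le N\le M^{1-c}$ and let $M$ be large.

Our main result, Theorem \ref{main}, concerns a block diagonal model with fixed ReLU gates which contains the second and third solutions of \cite{SM}. It applies to every normalized table with entries at most $\log M$ in size. All weights are trained together, and all start near zero except the values attached to positions. Then there is a sharp threshold $\sigma_c$ for the initial value attached to the previous position. Below it, the category information in the scores can be deleted with negligible effect on any text. Above it, the same is true of the category information passed to the fully connected part. The threshold does not depend on the table or on $N$. It tends to zero with $M$ even if the fully connected part learns faster by an arbitrary constant factor.

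The reason is a race on the initial plateau of the loss. On a suitable clock $\tau$, the copy of the table in the fully connected part grows like $\tau$. The copy in the scores and the positional value amplify each other and grow like $e^\tau$. Both copies raise the score of the previous position, which has to climb by $\log M$. The linear one alone achieves this at $\tau\approx\sqrt{2\log M}$. If it is still ahead then, Softmax saturates and shuts off the gradient of the scores. If not, the scores prevent saturation and learn the whole table.

Theorem \ref{full} gives the same threshold for an unconstrained score matrix and a very wide ReLU network with both layers trained. It needs the rows and columns of the table to contain the same values, as they do for balanced Boolean tables and for Latin squares. Proposition \ref{linear} shows the role of Softmax. Without it, for Boolean tables and small initialization, the two parts of the block model share the work, and the share follows the arcsine law.

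Throughout we use one head, population gradient flow, and a bias for the current token that is fitted exactly. Key and query matrices are merged into one matrix, as are the value matrix and the first fully connected layer. The two theorems follow training until the loss is polynomially small in $M$, and make no claim about later times.

Several earlier works are close to ours. Nichani, Lee and Bietti \cite{NLB} prove that facts can be stored either in value matrices or in the fully connected part. That result is about capacity, and their training analysis has no fully connected part. Chen, Bruna and Bietti \cite{CBB} prove a division of labor in which the two components learn different parts of the target. Joint training of scores and values is analyzed in \cite{WWHL,ZDLC,VR}, for tasks in which the scores serve to select tokens. If the positional values are removed from our reduced equations, we essentially recover those of Zucchet et al.\ \cite{ZDLC}.

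The picture of a race between circuits comes from Saxe, Sodhani and Lewallen \cite{SSL}, and Gibson, Cui and Reddy \cite{GCR} use such a picture for in-context learning. Cui et al.\ \cite{CBKZ} find a transition between positional and semantic attention for minimizers as the sample size grows. Our quadratic relation \eqref{budget} is of the type found by Tian et al.\ \cite{JoMA}. We also use the conserved quantities of linear networks \cite{SMG} and the lazy limit of wide networks \cite{JGH,COB}. We know of no earlier theorem that decides whether the scores or the fully connected part end up with one and the same table.

\section{Two hand programmed solutions}

Write $e_i$ for one-hot vectors. An earlier token is encoded by its category and position, $\vec X_j=(e_{X_j},e_j)\in\mathbb R^{N+M}$. The current token is $\vec X_0=(e_{X_0},1)\in\mathbb R^{N+1}$. It attends to the $M$ earlier tokens:
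\begin{equation}\label{attention}
a_j=\frac{\exp(\vec X_j^{\,t}A\vec X_0)}{\sum_{k=1}^M\exp(\vec X_k^{\,t}A\vec X_0)},
\qquad
\vec H=\sum_{j=1}^M a_j\vec X_j .
\end{equation}
The matrix $A$ stands for the product $k^tq$ of key and query matrices.

As in \cite{SM}, the fully connected part uses a strong skip connection to switch its neurons on and off:
\[
\vec1\cdot\ReLU\big(v\vec H+\Lambda\vec X_0-\tfrac\Lambda2\vec1\big).
\]
Here $v$ merges the value matrix with the first layer. For large $\Lambda$ exactly two neurons fire, and the output is $\vec X_0^{\,t}v\vec H+\Lambda$. We work in this regime and drop the constant. Let both matrices be block diagonal,
\[
A=\begin{pmatrix}W&0\\0&\vec p\end{pmatrix},\qquad
v^t=\begin{pmatrix}Z&0\\0&\vec u\end{pmatrix},
\]
with $W,Z\in\mathbb R^{N\times N}$ and $\vec p,\vec u\in\mathbb R^M$. We obtain the \emph{block model}
\begin{equation}\label{model}
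\boxed{\ \hat Y=\sum_{j=1}^M a_j\,\big(u_j+Z(X_j,X_0)\big),\qquad a_j\propto e^{p_j+W(X_j,X_0)}.\ }
\end{equation}
The loss is half the mean square error after the best bias depending on $X_0$ has been added:
\begin{equation}\label{loss}
L=\tfrac12E\,\Var(Y-\hat Y\mid X_0).
\end{equation}
So only the centered table
\[
f(x,y)=q^{\tt true}(x,y)-\frac1N\sum_{x'}q^{\tt true}(x',y)
\]
matters. For $N\times N$ matrices put $\langle F,G\rangle=N^{-2}\sum_{x,y}F(x,y)G(x,y)$, and let $\|F\|_\infty$ be the largest absolute entry.

\subsection{First approach: the table is in the fully connected part}

Take $W=0$, $\vec u=0$, $Z=f$, and let $p_1\to\infty$. Self-attention then copies the previous token, and the neuron switched on by $X_0$ looks up the answer. This is the third solution of \cite{SM}.

\subsection{Second approach: the table is in the scores}

Take $Z=0$, and $p_j=u_j=0$ for $j\ge2$. Choose $e^{p_1}=M-1$, let $u_1$ be large, and put $W=4f/u_1$. Then
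\[
a_1\approx\tfrac12+\tfrac14W(X_1,X_0),\qquad \hat Y=u_1a_1\approx\tfrac12u_1+f(X_1,X_0).
\]
Lemma \ref{gradient} below makes this precise for $u_1=2\sqrt N$. This is a Softmax version of the second solution of \cite{SM}.

\subsection{Which approach is learned}

We train all four blocks by
\begin{equation}\label{flow}
\dot W=-\nabla_WL,\qquad \dot Z=-\lambda\nabla_ZL,\qquad
\dot{\vec p}=-\eta\nabla_{\vec p}L,\qquad \dot{\vec u}=-\eta\nabla_{\vec u}L .
\end{equation}
Plain gradient flow is $\lambda=\eta=1$. We allow any fixed $\lambda>0$, and any $\eta\in[1,1+1/N]$, which is needed in Section \ref{unconstrained}. The flow exists for all time because $L$ is smooth and nonnegative.

Fix $c\in(0,1/2]$ and put $Q=\log M$. We assume:
\begin{itemize}
\item[(H1)] $M^c\le N\le M^{1-c}$.
\item[(H2)] $\langle f,f\rangle=1$ and $\|f\|_\infty\le Q$.
\item[(H3)] At time zero, the entries of $W$, $Z$ and $\vec p$ are at most $Q/N$ in size, and $|\langle f,W\rangle|,|\langle f,Z\rangle|\le N^{-3/2}$. Also $\max_j|u_j|\le Q$ and $|\sum_{j\ge2}u_j|\le M^{2/3}$.
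\end{itemize}
Define
\begin{equation}\label{threshold}
\boxed{\ T=\sqrt{2\log M/\lambda},\qquad \sigma_c=2\sqrt{e\lambda T}\;e^{-T},\ }
\end{equation}
and let $\eps=M^{-c/20}$. By (H1), both $1/N$ and $N/M$ are at most $\eps^{20}$.

We also fix a margin $\Delta\in(0,1)$. Constants $K$, and those in $O(\cdot)$, depend only on $c,\lambda,\Delta$. Both $F=\tO(G)$ and $F\lesssim G$ mean $|F|\le Q^KG$. For matrices, such bounds hold entry by entry.

\begin{theorem}\label{main}
Assume (H1)--(H3), let $M$ be large enough in terms of $c,\lambda,\Delta$, and suppose that $|u_1(0)|/\sigma_c\notin(1-\Delta,1+\Delta)$. Then there is a time $t_*=O(NM)$ with $L(t_*)\le\eps^2$ such that the following holds.
\begin{itemize}
\item[\rm(FC)] Let $|u_1(0)|\le(1-\Delta)\sigma_c$. At every time $t\le t_*$ and on every text, replacing $W$ by $0$ changes $\hat Y$ by $\tO(1/N)$. Replacing $Z$ by $0$ leaves an output within $\tO(1/N)$ of a constant. At time $t_*$,
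\[
a_1=1-O(N^{-2}),\qquad Z=f+\tO(\eps).
\]
\item[\rm(SA)] Let $|u_1(0)|\ge(1+\Delta)\sigma_c$. At every time $t\le t_*$ and on every text, replacing $Z$ by $0$ changes $\hat Y$ by $\tO(1/N)$. Replacing $W$ by $0$ leaves an output within $\tO(1/N)$ of a constant. At time $t_*$,
\[
a_1=\tfrac12+O(\eps),\qquad |u_1|=2\sqrt N\,(1+O(\eps)),\qquad \tfrac14u_1W=f+\tO(\eps).
\]
\end{itemize}
\end{theorem}

So training arrives at one of the two hand programmed solutions.

Suppose the initial weights are independent centered Gaussians, with standard deviation $\sigma\le1$ for the $u_j$ and at most $1/N$ for all others. Then (H3) holds with probability tending to one. Hence (FC) has probability tending to one if $\sigma/\sigma_c\to0$, for instance if $\sigma\le1/N$. Likewise (SA) has probability tending to one if $\sigma/\sigma_c\to\infty$, for instance if $\sigma$ is fixed and positive. For $\sigma$ comparable to $\sigma_c$, both outcomes have probability bounded away from zero.

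\section{Following the gradient}

We begin with the short calculation without Softmax, which is independent of the rest. The other subsections prove Theorem \ref{main}.

\subsection{The case without Softmax}

\begin{proposition}\label{linear}
Fix $N$ and $M$, let $\lambda=\eta=1$, and let $f$ take the values $\pm1$. In \eqref{model}, replace $a_j$ by $p_j+W(X_j,X_0)$. Start from $W=Z=0$ and independent $\mathcal N(0,\sigma^2)$ entries in $\vec p$ and $\vec u$. Then $W=w_0+wf$ and $Z=z_0+zf$ for four scalars, and up to a constant
\[
\hat Y=\sum_j\big[w(u_j+z_0)+z(p_j+w_0)\big]f(X_j,X_0).
\]
Almost surely the parameters converge and $L\to0$. Let $S=\lim_{t\to\infty} w(u_1+z_0)$ be the share of the table delivered by the scores. Then, as $\sigma\to0$,
\[
P(S\le x)\to\tfrac2\pi\arcsin\sqrt x\qquad(0\le x\le1).
\]
\end{proposition}

\begin{proof}
Given $X_0$, the $f(X_j,X_0)$ are independent fair signs. For $W,Z$ of the stated form, let $\Pi$ be the matrix with columns $\vec p+w_0\vec1$ and $\vec u+z_0\vec1$. Put $\vartheta=(z,w)^t$ and $\vec r=e_1-\Pi\vartheta$. Then $L=|\vec r|^2/2$, and differentiation gives $\dot p_j=zr_j$, $\dot u_j=wr_j$ and
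\[
N^2\dot W=\sum_jr_j\big((u_j+z_0)f+z\big),\qquad N^2\dot Z=\sum_jr_j\big((p_j+w_0)f+w\big).
\]
So the form is preserved. With $\Gamma=I+N^{-2}\vec1\,\vec1^{\,t}$ we get
\[
\dot\Pi=\Gamma\vec r\,\vartheta^t,\qquad \dot\vartheta=N^{-2}\Pi^t\vec r,\qquad
\Pi^t\Gamma^{-1}\Pi-N^2\vartheta\vartheta^t=\Pi_0^t\Gamma^{-1}\Pi_0,
\]
where $\Pi_0=\Pi(0)$. The last identity gives
\[
N^2|\vartheta|^4\le|\Pi\vartheta|^2\le\|\Gamma\|\big(N^2|\vartheta|^4+\|\Pi_0\|^2|\vartheta|^2\big).
\]
Almost surely $\dot L(0)<0$, so $|\Pi\vartheta|$ lies between a positive constant and $2$ for $t\ge1$. Thus $\vartheta$ and $\Pi$ are bounded, and $|\vartheta|$ is bounded below for $t\ge1$. Since $\dot L\le-2|\vartheta|^2L$, everything converges exponentially.

In the limit $\Pi\vartheta=e_1$ and $|\vartheta|\le1$. For a unit vector $n\perp\vartheta$, the conserved quantity gives $|\Pi n|^2\le\|\Gamma\|\|\Pi_0\|^2$. Hence $|S-w^2/|\vartheta|^2|\le\|\Gamma\|^{1/2}\|\Pi_0\|$. The equations and the initial law are invariant under $(\Pi,\vartheta)\mapsto(\Pi\Omega^t,\Omega\vartheta)$ for every rotation $\Omega$. So the angle of $\vartheta$ is uniform, and its squared sine has the arcsine law.
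\end{proof}

\subsection{The gradient with Softmax}

Adding a constant to a column of $W$ or $Z$ does not change $L$, so column sums are conserved. We subtract the initial column means. From now on the columns sum to zero and the initial entries are at most $2Q/N$ in size. This does not affect the conclusions of the theorem.

Let $\alpha_j=e^{p_j}/\sum_ke^{p_k}$, and put
\begin{gather*}
\alpha=\alpha_1,\qquad\beta=1-\alpha,\qquad\ell=\log(\alpha/\beta),\qquad u=u_1,\qquad U=1+|u|,\\
\delta=\|W\|_\infty,\qquad\mu=\|Z\|_\infty,\qquad\nu=\mu+U\delta,\qquad
\rho=f-\alpha Z-\alpha\beta uW .
\end{gather*}
The matrix $\rho$ is the part of the table not yet learned. We compute the gradient under the conditions
\begin{equation}\label{G}
\begin{gathered}
\max_{j\ge2}|p_j|\le\eps^5,\qquad\max_{j\ge2}|u_j|\le2Q,\qquad\Big|\sum_{j\ge2}u_j\Big|\le\eps^5M,\\
\delta\le\eps^5,\qquad\nu\le\min(Q^{10},\eps^5M\alpha).
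\end{gathered}
\end{equation}

\begin{lemma}\label{gradient}
Under \eqref{G} we have $L=\frac12\langle\rho,\rho\rangle+\tO(\eps^5)$ and
\begin{align*}
N^2\dot Z&=\lambda\alpha\big(\rho+\tO(\eps^5)\big),\\
N^2\dot W&=\alpha\beta\big(u\rho+\tO(\eps^5U+\mu)\big),\\
\dot u&=\alpha\beta\big(\langle\rho,W\rangle+\tO(\eps^5\delta)\big),\\
\dot\ell&=\alpha\beta\big(\langle\rho,Z+(1-2\alpha)uW\rangle+\tO(\eps^5\nu)\big).
\end{align*}
Moreover $|\dot p_j|+|\dot u_j|\lesssim\alpha\beta\nu/M$ for $j\ge2$.
\end{lemma}

\begin{proof}
Put $w_j=W(X_j,X_0)$, $z_j=Z(X_j,X_0)$ and
\[
r=f(X_1,X_0)-\hat Y+E[\hat Y\mid X_0],\qquad b_j=a_j(u_j+z_j-\hat Y).
\]
Then $\dot u_j=\eta E[ra_j]$, $\dot p_j=\eta E[rb_j]$, and
\begin{align*}
N^2\dot Z(x,y)&=\lambda\sum_jE[ra_j\mid X_j=x,X_0=y],\\
N^2\dot W(x,y)&=\sum_jE[rb_j\mid X_j=x,X_0=y].
\end{align*}
Below we condition on $X_0=y$, so that $Er=0$, and we average over $y$ at the end.

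\emph{Sizes.} Regard $w_k\in[-\delta,\delta]$ and $z_k\in[-\mu,\mu]$ as real variables. We have $\partial\hat Y/\partial z_k=a_k$, $\partial\hat Y/\partial w_k=b_k$, and
\begin{equation}\label{derivatives}
\frac{\partial a_j}{\partial w_k}=\frac{\partial b_j}{\partial z_k}=a_j(1_{j=k}-a_k),\qquad
\frac{\partial b_j}{\partial w_k}=(1_{j=k}-a_k)b_j-a_jb_k .
\end{equation}
On this whole box, $a_j=\alpha_j(1+O(\delta))$, $1-a_1=\beta(1+O(\delta))$ and $|b_j|\lesssim\alpha_jU$. For $j\ge2$ we have $\alpha_j=O(\beta/M)$ and $a_j/(1-a_1)=(1+O(\eps^5))/(M-1)$. Therefore
\begin{equation}\label{b1}
b_1=a_1(1-a_1)\Big(u+z_1-\sum_{j\ge2}\frac{a_j(u_j+z_j)}{1-a_1}\Big)=\alpha\beta\big(u+\tO(\eps^5U+\mu)\big).
\end{equation}

\emph{Influence of one token.} Let $d_k(F)$ be the largest change of $F$ when only $X_k$ changes. The derivatives above give $d_k(\hat Y)\lesssim\alpha_k\nu$, $d_j(a_j)\lesssim\alpha_j\delta$ and $d_j(b_j)\lesssim\alpha_j\nu$. For $k\ne j$ they give
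\[
d_k(a_j)\lesssim\alpha_j\alpha_k\delta,\qquad d_k(b_j)\lesssim\alpha_j\alpha_k\nu .
\]
By \eqref{G}, it follows that $d_1(r)\lesssim1$ and $d_k(r)\lesssim\nu/M\le\eps^5\alpha$ for $k\ge2$.

Revealing the tokens one at a time produces orthogonal martingale differences bounded by $d_k$. Hence $|\Cov(F,G)|\le\sum_kd_k(F)d_k(G)$. The same holds given one token, which is then left out of the sum.

\emph{The positions $j\ge2$.} We obtain
\[
|\Cov(r,a_j)|\lesssim\alpha\alpha_j\delta,\qquad|\Cov(r,b_j)|\lesssim\alpha\alpha_j\nu,
\]
and the same bounds given $X_j$. This proves the last claim of the lemma. Also $|E[r\mid X_j]|\le d_j(r)\lesssim\eps^5\alpha$. So these positions together contribute $\tO(\eps^5\alpha)$ to $N^2\dot Z$ and $\tO(\alpha\beta(\eps^5U+\mu))$ to $N^2\dot W$.

\emph{The position $j=1$.} Change $X_1$ alone, and denote increments by $[\,\cdot\,]$. Integrating the derivatives along a segment and using \eqref{b1} gives
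\begin{align*}
[\hat Y]&=\alpha[z_1]+\alpha\beta u[w_1]+\tO(\eps^5\nu),\\
[a_1]&=\alpha\beta\big([w_1]+\tO(\eps^5\delta)\big),\\
[b_1]&=\alpha\beta\big([z_1]+(1-2\alpha)u[w_1]+\tO(\eps^5\nu)\big).
\end{align*}
Average over the old value of $X_1$ and over the other tokens. The columns are centered, so
\begin{align*}
E[r\mid X_1]&=\rho(X_1,y)+\tO(\eps^5),\\
E[a_1\mid X_1]-Ea_1&=\alpha\beta\big(w_1+\tO(\eps^5\delta)\big),\\
E[b_1\mid X_1]-Eb_1&=\alpha\beta\big(z_1+(1-2\alpha)uw_1+\tO(\eps^5\nu)\big).
\end{align*}
The covariance inequality gives $|\Cov(r,a_1\mid X_1)|\lesssim\eps^5\alpha\beta\delta$ and $|\Cov(r,b_1\mid X_1)|\lesssim\eps^5\alpha\beta\nu$.

Now apply $E[rF\mid X_1]=E[r\mid X_1]E[F\mid X_1]+\Cov(r,F\mid X_1)$ to $F=a_1$ and $F=b_1$. This yields the formulas for $\dot Z$ and $\dot W$. Averaging over $X_1$ yields the formula for $\dot u$, and the formula claimed for $\dot\ell$ with $\dot p_1$ in its place. The factor $\eta$ is absorbed in the errors, and so is $\dot\ell-\dot p_1=-\sum_{j\ge2}\alpha_j\dot p_j/\beta$. Finally $\Var(r\mid X_1)\lesssim1/M$, which gives the formula for $L$.
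\end{proof}

\subsection{Reduction to four equations}

Measure the two copies of the table, and the learned fraction $s$, by
\[
\zeta=N\langle f,Z\rangle,\qquad\omega=N\langle f,W\rangle,\qquad s=\frac{\alpha\zeta+\alpha\beta u\omega}N .
\]
Then $\langle f,\rho\rangle=1-s$. Introduce the clock $\tau$ with $\tau(0)=0$ and
\[
\dot\tau=\alpha\beta(1-s)/N,
\]
and denote $d/d\tau$ by a prime. Let $\bar U$ be the running maximum of $U$, and put $\Xi=\bar U(\bar U+|\zeta|)$. Call an interval $[0,t_1]$ \emph{admissible} if throughout it
\begin{equation}\label{admissible}
s\le1-\eps,\qquad\int_0^\tau(1+|\zeta|)\,d\tau\le Q^4,\qquad\Xi\le Q^4\min(N,M\alpha).
\end{equation}

\begin{lemma}\label{reduction}
On an admissible interval,
\begin{equation}\label{system}
\boxed{\ \begin{aligned}
\zeta'&=\lambda(1+e^\ell)\big(1+\tO(\eps^2)\big),\\
\omega'&=u+\tO\big(\eps^2(\bar U+|\zeta|)\big),\\
u'&=\omega+\tO(\eps^2\bar U),\\
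\ell'&=\zeta+(1-2\alpha)u\omega+\tO(\eps^2\Xi).
\end{aligned}\ }
\end{equation}
Moreover \eqref{G} holds, $L=\frac12(1-s)^2+\tO(\eps^5)$, and
\begin{gather}
N\mu\lesssim1+|\zeta|,\qquad N\delta\lesssim\bar U,\label{sizes}\\
\|NZ-\zeta f\|_\infty+\|NW-\omega f\|_\infty\lesssim1+\eps^4(\bar U+|\zeta|).\label{shape}
\end{gather}
\end{lemma}

\begin{proof}
For a matrix $F$ write $F^\perp=F-\langle f,F\rangle f$, so that $\|F^\perp\|_\infty\le(1+Q)\|F\|_\infty$. At time zero, \eqref{G} and the bound $\|\rho^\perp\|_\infty\le\eps^3$ hold strictly. We work up to the first time that one of these fails to be strict, and show that there is no such time in the interval.

Up to that time $\rho/(1-s)=f+O(\eps^2)$. Dividing the formulas of Lemma \ref{gradient} by $\dot\tau$ gives
\begin{equation}\label{entries}
NZ'=\frac\lambda\beta\big(f+\tO(\eps^2)\big),\qquad NW'=uf+\tO(\eps^2U+\mu/\eps).
\end{equation}
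Since $1/\beta=1+e^\ell$, pairing with $f$ gives the equation for $\zeta'$. In particular $\zeta$ increases and $\|NZ'\|_\infty\le3Q\zeta'$. Thus $N\mu\le3Q(1+|\zeta|)$, and $\int\mu\,d\tau\lesssim1/N$ by \eqref{admissible}. Integrating the second formula in \eqref{entries} then gives $N\delta\le3Q^5\bar U$. This proves \eqref{sizes} and $N\nu\le4Q^5\Xi$. The other three equations of \eqref{system} now follow from \eqref{entries} and Lemma \ref{gradient}.

By \eqref{admissible},
\[
\nu\le4Q^9\min(1,M\alpha/N),\qquad\delta\le3Q^7N^{-1/2}.
\]
For $j\ge2$ we have $|p_j'|+|u_j'|\lesssim N\nu/(M\eps)\lesssim\eps^{19}$. As $\tau\le Q^4$ and $M^{-1/3}\le\eps^{13}$, all of \eqref{G} holds strictly.

It remains to bound $\rho^\perp$. Fix an entry $(x,y)$ and put
\[
\chi=\big(Z^\perp(x,y)/\sqrt\lambda,\;W^\perp(x,y)\big),\qquad g=\big(\sqrt\lambda\,\alpha,\;\alpha\beta u\big).
\]
Then $\rho^\perp(x,y)=-g\cdot\chi$. Lemma \ref{gradient} gives
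\[
N^2\dot\chi=-(g\cdot\chi)\,g+\tO\big(\eps^5\alpha+\alpha\beta(\eps^5U+\mu)\big).
\]
The first term cannot increase $|\chi|$. Hence
\[
N|\chi|\lesssim1+\int_0^\tau\Big(\frac{\eps^4}\beta+\eps^4U+\frac\mu\eps\Big)d\tau\lesssim1+\eps^4(\bar U+|\zeta|),
\]
which is \eqref{shape}. Consequently
\[
\|\rho^\perp\|_\infty\lesssim(\bar U+\eps^4\Xi)/N\lesssim\eps^4,
\]
so the last bound is strict as well. The formula for $L$ follows from $\langle\rho,\rho\rangle=(1-s)^2+\langle\rho^\perp,\rho^\perp\rangle$.
\end{proof}

We now solve \eqref{system} in stages. In each stage we follow the flow as long as it is admissible and satisfies a few provisional bounds. We then show that only the bound marking the end of that stage can become an equality.

\subsection{Where the threshold comes from}

Changing the signs of $\vec u$, $Z$ and $f$ together leaves $L$ unchanged. So we may assume $u_0:=u_1(0)\ge0$.

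The first stage ends at the first time $t_0$ with $\alpha=1/4$. The provisional bounds are
\[
\alpha\ge\frac1{2M},\qquad\tau\le T+1,\qquad\Xi\le Q^3 .
\]
They hold strictly at time zero. Under them, $|\omega|\le N\delta\lesssim1$, $|\zeta|=O(T)$ and $s=\tO(1/N)$. So \eqref{admissible} is strict, and all errors in \eqref{system} are $\tO(\eps^2)$. Since $e^T=M^{o(1)}$ and $\zeta(0),\omega(0)=O(N^{-1/2})$, we can integrate the two linear equations:
\begin{equation}\label{hyperbolic}
u=u_0\cosh\tau+O(\eps^{3/2}),\qquad\omega=u_0\sinh\tau+O(\eps^{3/2}).
\end{equation}
Put $\omega_*=u_0\sinh\tau$, $R_*=(\omega_*^2/2)'\ge0$ and $J=\int_0^\tau e^\ell d\tau$. Then
\begin{equation}\label{logit}
\zeta=\lambda(\tau+J)+O(\eps),\qquad\ell'=\lambda(\tau+J)+(1-2\alpha)R_*+O(\eps).
\end{equation}
In particular $\ell'\ge\lambda\tau+R_*/2-O(\eps)$. As $\ell(0)=-Q+o(1)$, we get
\[
-\log3\ \ge\ \ell\ \ge\ -Q+\tfrac12\lambda\tau^2+\tfrac14\omega_*^2-o(1).
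\]
So $\tau\le T$, $\omega_*\le2\sqrt Q$, $|u|\le2Q$, $\Xi=O(Q^2)$ and $M\alpha\ge1-o(1)$. The provisional bounds are therefore strict. Moreover
\[
\frac{dt}{d\tau}\le2Ne^{-\ell}\le3NMe^{-\lambda\tau^2/2}.
\]
Hence $t_0$ exists and $t_0=O(NM)$. Write $\tau_0$ and $\zeta_0$ for the values of $\tau$ and $\zeta$ at $t_0$.

Next we show that the terms with $J$ and $\alpha$ in \eqref{logit} have bounded integrals. For $\tau_1\le\tau$ we have $\ell(\tau)-\ell(\tau_1)\ge\lambda(\tau-\tau_1)^2/2-o(1)$. Thus $J\le Ke^\ell$. It follows that $J(\tau_0)=O(1)$ and $\int_0^{\tau_0}J\,d\tau\le KJ(\tau_0)=O(1)$. Also
\[
\int_0^{\tau_0}\alpha R_*\,d\tau\le2\int_0^{\tau_0}e^\ell\big(\ell'+O(\eps)\big)d\tau=O(1).
\]
Integrating \eqref{logit} now gives $\zeta_0=\lambda\tau_0+O(1)$ and
\begin{equation}\label{budget}
\boxed{\ \lambda\tau_0^2+u_0^2\sinh^2\tau_0=2\log M+O(1).\ }
\end{equation}

Define $\theta$ by $u_0^2\sinh^2\tau_0=\theta\lambda T$. Then \eqref{budget} reads $\tau_0^2=T^2-\theta T+O(1)$. So $\tau_0\le T-\theta/2+o(1)$, with equality up to $o(1)$ when $\theta\le2$. Since $u_0=\sqrt{\theta\lambda T}/\sinh\tau_0$, we obtain
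\[
u_0/\sigma_c\ \ge\ (1-o(1))\sqrt{\theta e^{\theta-1}},
\]
with equality up to a factor $1+o(1)$ when $\theta\le2$. The function $\theta e^{\theta-1}$ is increasing and equals $1$ at $\theta=1$. Hence there is $\kappa\in(0,1/4)$, depending only on $\Delta$, such that
\begin{equation}\label{decision}
\theta\le1-2\kappa\ \text{ in case (FC)},\qquad\theta\ge1+2\kappa\ \text{ in case (SA)}.
\end{equation}
At time $t_0$ the loss has fallen by only $\tO(\eps^5)$. Nevertheless the outcome is already decided, as the next two subsections show. In both, the stage ends at the first time $t_*$ with $s=1-\eps$. At that time $L=(\frac12+o(1))\eps^2$.

\subsection{The case where the fully connected part wins}

Here $\zeta_0=\lambda T+O(1)$. By \eqref{hyperbolic} and \eqref{decision}, $\max(u^2,\omega^2)\le(1-\kappa)\zeta_0$ at time $t_0$. For $t\ge t_0$ we impose the provisional bound
\[
\max(u^2,\omega^2)\le(1-\kappa/2)\zeta_0 .
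\]
Then $\bar U=O(\sqrt T)$ and $\Xi\lesssim\zeta$. Since $\zeta\ge\zeta_0$, \eqref{system} gives $\ell'\ge\kappa\zeta/4$. Thus $e^\ell\ge1/3$, and $\lambda e^\ell/2\le\zeta'\le5\lambda e^\ell$. Therefore $(e^\ell)'\ge\kappa\zeta\zeta'/(20\lambda)$, and
\begin{equation}\label{saturation}
e^\ell\ge\frac13+\frac\kappa{40\lambda}(\zeta^2-\zeta_0^2),\qquad
d\tau\le\frac{K\,d\zeta}{1+\zeta^2-\zeta_0^2}.
\end{equation}
From $s<1$ and $\alpha\ge1/4$ we get $\zeta\le5N$. Integrating \eqref{saturation} yields
\[
\tau-\tau_0=O\Big(\frac{\log T}T\Big),\qquad\int_{\tau_0}^\tau\zeta\,d\tau=O(Q).
\]
So saturation almost stops the clock. By \eqref{system}, $u$ and $\omega$ change by $O(T^{-1/2}\log T)+\tO(\eps^2)=o(1)$, and the provisional bound stays strict. The last two bounds of \eqref{admissible} stay strict too, because $\Xi=O(N\sqrt T)$ and $M\alpha\ge N$.

In real time $\dot\zeta\ge\lambda\eps/(5N)$. As $\zeta\le5N$, the time $t_*$ exists and $t_*-t_0=O(N^2/\eps)=o(NM)$. At $t_*$ we have $\alpha\zeta=(1-\eps)N+O(T)$. Hence $\zeta\ge N/2$, and $\beta=O(N^{-2})$ by \eqref{saturation}. Then $\zeta/N=1+O(\eps)$, and \eqref{shape} gives $Z=f+\tO(\eps)$.

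On all of $[0,t_*]$, \eqref{sizes} gives $\delta\lesssim1/N$ and $\mu\lesssim1$, and all $|u_j|\lesssim1$. Since $a_j=\alpha_j(1+O(\delta))$, both claims about replacing a matrix by zero follow. This proves (FC).

\subsection{The case where self-attention wins}

Put $\xi=\tau-\tau_0$ and $R=u\omega$. Define $\alpha_+<1$ by $2\alpha_+-1=1/(1+\kappa/2)$. For $t\ge t_0$ we impose the provisional bounds
\[
1/5\le\alpha\le\alpha_+,\qquad\xi\le Q .
\]
Then $\zeta'=O(1)$, so $-1\le\zeta\le\lambda T+K(1+\xi)$. The errors in the equations for $u'$ and $\omega'$ are thus $\tO(\eps^2\bar U)$. Gronwall's inequality, applied to the running maximum of $1+|u|+|\omega|$, gives
\begin{equation}\label{growth}
\bar U+|\omega|=O(Qe^\xi).
\end{equation}
Variation of constants then extends \eqref{hyperbolic} to this stage, with errors $O(\eps^{3/2}e^\xi)$. On the other hand,
\[
u_0\sinh\tau\ge e^\xi u_0\sinh\tau_0=e^\xi\sqrt{\theta\lambda T}.
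\]
Therefore
\begin{equation}\label{relative}
u=(1+O(\eps))\,u_0\cosh\tau,\qquad\omega=(1+O(\eps))\,u_0\sinh\tau .
\end{equation}
Using \eqref{decision} and $e^{2\xi}\ge1+2\xi$, we find for large $M$
\[
R\ge(1+\tfrac32\kappa)\lambda Te^{2\xi}\ge(1+\kappa)\zeta .
\]
Also $\Xi\lesssim e^{2\xi}\lesssim R$. So the last equation of \eqref{system} becomes
\begin{equation}\label{restoring}
\ell'=\zeta-(2\alpha-1)R+O(\eps R).
\end{equation}
The right side is positive at $\alpha=1/5$. At $\alpha=\alpha_+$ it is at most
\[
R\Big(\frac1{1+\kappa}-\frac1{1+\kappa/2}+O(\eps)\Big)<0 .
\]
So $\alpha$ reaches neither endpoint, and Softmax does not saturate.

From $s<1$ we now get $R=O(N)$. Hence $e^{2\xi}=O(N)$ and $\xi<Q$. By \eqref{growth}, $\Xi=O(Q^2N)$. The integral in \eqref{admissible} is $O(Q^2)$, and $M\alpha\ge N$. Thus only $s\le1-\eps$ can become an equality. Since $\dot\tau\ge\eps/(KN)$, this happens at a time $t_*=t_0+O(NQ/\eps)$.

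At $t_*$ we have $\alpha\beta R=(1-\eps)N+O(Q)$. So $R\ge N$, and $e^{-2\xi}\lesssim1/N$ by \eqref{growth}. By \eqref{relative}, $R\ge N/K$ during the last unit of $\tau$-time. There \eqref{restoring} reads
\[
\ell'=-R\big(\tanh(\ell/2)+O(\eps)\big).
\]
Here $\ell$ is bounded, and outside an interval of size $O(\eps)$ it moves toward zero at speed at least $\eps R\to\infty$. Hence $\ell(t_*)=O(\eps)$. It follows that $\alpha=\frac12+O(\eps)$ and $R=4N(1+O(\eps))$. By \eqref{relative}, both $u$ and $\omega$ equal $2\sqrt N(1+O(\eps))$. Then \eqref{shape} gives $uW/4=f+\tO(\eps)$. Since $\delta\lesssim N^{-1/2}$, also $a_1=\frac12+O(\eps)$.

On all of $[0,t_*]$ we have $|\zeta|=O(Q)$, so $\mu\lesssim1/N$ by \eqref{sizes}. Both claims about replacing a matrix by zero follow from \eqref{model}. This proves (SA) and completes the proof of Theorem \ref{main}.\qed

\section{Learning $A,B,C,D$}\label{unconstrained}

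We now remove the block structure and the hand programmed gates. In \eqref{attention}, let every entry of $A$ be trainable, and let the output be
\begin{equation}\label{fullmodel}
\hat Y=\vec d\cdot\vec H+\frac2{\sqrt m}\sum_{k=1}^mC_k\ReLU\big(B_k\cdot\vec H+D_k(X_0)\big).
\end{equation}
The fixed vector $\vec d=(0,\vec u(0))$ reads the position coordinates along the skip connection around the fully connected part. We start from $A=0$ and $B_k=0$, with all $C_k$ and $D_k(y)$ independent fair signs. All of $A,B,C,D$ follow plain gradient flow on the loss \eqref{loss}.

Call a table \emph{regular} if all its rows and columns contain the same values with the same multiplicities. Every $\pm1$ table with zero row and column sums is regular. So is $h(xy)$ for any real function $h$ on a finite group.

\begin{theorem}\label{full}
Let $q^{\tt true}$ be regular. Assume (H1), (H2), and that $\vec u(0)$ is as in (H3). Define $\sigma_c$ with $\lambda=1$, let $M$ be large enough in terms of $c,\Delta$, and suppose that $|u_1(0)|/\sigma_c\notin(1-\Delta,1+\Delta)$. Consider two interventions:
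\begin{itemize}
\item[\rm(i)] set to zero the $N$ rows of $A$ that read the categories of earlier tokens;
\item[\rm(ii)] set to zero the $N$ entries of each $B_k$ that read those categories.
\end{itemize}
There is $t_*=O(NM)$ such that the following holds with probability tending to one as $m\to\infty$, with $M$ and $N$ fixed. We have $L(t_*)\le\eps^2$. If $|u_1(0)|<\sigma_c$, then for all $t\le t_*$ and on every text, (i) changes the output by $\tO(1/N)$, while (ii) leaves it within $\tO(1/N)$ of a function of $X_0$. If $|u_1(0)|>\sigma_c$, the same holds with (i) and (ii) exchanged.
\end{theorem}

\begin{proof}
Let $\gamma_k(y)$ be $1$ if $D_k(y)=1$ at time zero, and $0$ otherwise. Define two $(N+M)\times N$ matrices by their columns,
\[
\Sigma_y=A\binom{e_y}{1},\qquad V_y=\vec d+\frac2{\sqrt m}\sum_kC_k\gamma_k(y)B_k .
\]
As long as all $\|B_k\|_\infty<1/2$ and $D$ has not moved, no neuron changes its activation pattern. Then $\hat Y$ equals $V_{X_0}\cdot\vec H$ plus a function of $X_0$. So $\dot D=0$, and $L$ is a smooth function $\mathcal L(\Sigma,V)$. The chain rule gives
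\[
\dot B_k=-\frac{2C_k}{\sqrt m}\sum_y\gamma_k(y)\nabla_{V_y}\mathcal L,\qquad
\dot C_k=-\frac2{\sqrt m}\sum_y\gamma_k(y)\,B_k\cdot\nabla_{V_y}\mathcal L .
\]
We compare $(\Sigma,V)$ with the solution of
\begin{equation}\label{limit}
\dot\Sigma_y=-\sum_{y'}(1+1_{y=y'})\nabla_{\Sigma_{y'}}\mathcal L,\qquad
\dot V_y=-\sum_{y'}(1+1_{y=y'})\nabla_{V_{y'}}\mathcal L
\end{equation}
that has the same initial value.

\emph{The wide limit.} In this paragraph, constants may depend on $M$, $N$ and a finite time horizon. While $(\Sigma,V)$ stays within distance one of the solution of \eqref{limit}, the gradients are bounded. Gronwall's inequality then gives $B_k=O(m^{-1/2})$ and $C_k^2=1+O(1/m)$, uniformly in $k$. So the activation patterns stay fixed. The first equation of \eqref{limit} holds exactly, and
\[
\dot V_y=-\sum_{y'}\Big(\frac4m\sum_k\gamma_k(y)\gamma_k(y')\Big)\nabla_{V_{y'}}\mathcal L+O(1/m).
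\]
By the law of large numbers, the bracket tends to $1+1_{y=y'}$. By Gronwall's inequality again, $(\Sigma,V)$ converges in probability to the solution of \eqref{limit}, uniformly up to the horizon.

\emph{The limit is the block model.} Run \eqref{flow} with $\lambda=1$ and $\eta=1+1/N$, starting from $W=Z=0$, $\vec p=0$ and $\vec u(0)$. Put $\Sigma_y=(W(\cdot,y),\vec p)$ and $V_y=(Z(\cdot,y),\vec u)$. We claim that this solves \eqref{limit}.

Given $X_0=y$, the variables $f(X_j,y)$ are independent, and their law does not depend on $y$. Suppose $W(x,y)$ and $Z(x,y)$ depend only on the number $f(x,y)$. Then so do the corresponding partial derivatives of $L$. Hence this form is preserved by \eqref{flow}.

These two matrices of partial derivatives have zero column sums. By regularity they also have zero row sums. So in the category coordinates only the term $1_{y=y'}$ in \eqref{limit} contributes, and we get the equations for $W$ and $Z$ in \eqref{flow}. In position coordinate $j$, the gradients of $\mathcal L$ do not depend on $y'$. They equal $N^{-1}\partial L/\partial p_j$ and $N^{-1}\partial L/\partial u_j$. Summing over $y'$ gives the factor $(N+1)/N=\eta$, which proves the claim.

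Interventions (i) and (ii) leave the activation patterns unchanged. In the limit they amount to replacing $W$ and $Z$, respectively, by zero. Apply Theorem \ref{main} and take its $t_*$ as the horizon. Since $L(t_*)=(\frac12+o(1))\eps^2$ in the block model, the bound $\eps^2$ holds for large $m$ as well.
\end{proof}

\section{Conclusion}

In the models studied here, both answers to the question of Shin and Matzinger occur, and a sharp threshold separates them. The familiar answer, that self-attention gathers and the fully connected part analyzes, holds when the positional value starts below $\sigma_c$. Above $\sigma_c$ the scores learn the entire table. The choice is made before the loss has visibly moved.

In both outcomes the attention weights differ from purely positional ones by a factor $1+\tO(N^{-1/2})$. A plot of the weights would therefore show no dependence on the categories, even when they carry all the logic. The visible signs of that outcome are a weight of one half on the previous token and a positional value of size $2\sqrt N$.

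Several cases remain open: more than one head, dependent text, separately trained key and query matrices, larger initial category weights, and times after $t_*$. The experiments in \cite{SM} use layer normalization and L-BFGS, and our results do not cover them.

\begin{thebibliography}{99}
\bibitem{SM} E. Shin and H. Matzinger. Is logical analysis performed by transformers taking place in self-attention or in the fully connected part? arXiv:2501.11765, 2025.
\bibitem{NLB} E. Nichani, J. D. Lee and A. Bietti. Understanding factual recall in transformers via associative memories. arXiv:2412.06538, 2024.
\bibitem{CBB} L. Chen, J. Bruna and A. Bietti. Distributional associations vs in-context reasoning: a study of feed-forward and attention layers. arXiv:2406.03068, 2024.
\bibitem{WWHL} Z. Wang, S. Wei, D. Hsu and J. D. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. arXiv:2406.06893, 2024.
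\bibitem{ZDLC} N. Zucchet, F. D'Angelo, A. Lampinen and S. Chan. The emergence of sparse attention: impact of data distribution and benefits of repetition. arXiv:2505.17863, 2025.
\bibitem{VR} R. Vashisht and H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.
\bibitem{SSL} A. Saxe, S. Sodhani and S. Lewallen. The neural race reduction: dynamics of abstraction in gated networks. ICML, 2022.
\bibitem{GCR} C. Gibson, W. Cui and G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151, 2026.
\bibitem{CBKZ} H. Cui, F. Behrens, F. Krzakala and L. Zdeborov\'a. A phase transition between positional and semantic learning in a solvable model of dot-product attention. NeurIPS, 2024.
\bibitem{JoMA} Y. Tian, Y. Wang, Z. Zhang, B. Chen and S. Du. JoMA: demystifying multilayer transformers via joint dynamics of MLP and attention. arXiv:2310.00535, 2023.
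\bibitem{SMG} A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{COB} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\end{thebibliography}

\end{document}
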